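\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of Strong Duality for Generator Subadditive Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo, Kocuk and Mor\'an gave conditions under which the subadditive dual of an equality-constrained mixed-integer program (MIP) over a monoid is solved by a \emph{generator subadditive function}. We prove their theorem by a single cycle of four elementary inequalities, without auxiliary results. The proof treats a generator function as the value function of the MIP with priced slack variables. It needs only one generator function to be finite, and it shows that every sufficiently large parameter is optimal. For rational pure integer and linear MIPs, we also dispense with the convex hull and give an explicit parameter. We close with examples on the role of the hypotheses.
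\end{abstract}

\section{Introduction}

Let $\M\subseteq\Z^{n_1}\times\R^{n_2}$ be a \emph{monoid}, meaning that it contains the origin and is closed under addition. We study the mixed-integer program (MIP)
\begin{equation}\label{eq:mip}
\begin{aligned}
z^*:=\inf\ \ & c^Tx+d^Ty\\
\text{s.t.}\ \ & Ax+Gy=b\\
& (x,y)\in\M,
\end{aligned}
\end{equation}
with real data and $m$ equality constraints. We abbreviate $u=(x,y)$, $q=(c,d)$ and $B=[A\ \ G]$.

Lower bounds on $z^*$ can be certified by a \emph{subadditive dual}, an optimization problem over functions of the right-hand side (see \cite{Johnson,Jeroslow} for linear MIPs and \cite{MDV,KM} for conic MIPs). As in \cite{AKM}, we call a dual problem \emph{strong} if its optimal value is attained and equals the primal value. Klabjan \cite{Klabjan} found that, for integer programs with nonnegative data, it suffices to search among the \emph{generator subadditive functions} $F_\alpha$, a family indexed by $\alpha\in\R^m$. Cheung and Moazzez \cite{CM} extended this to linear MIPs.

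\begin{prop}[\cite{Klabjan,CM}]\label{prop:linear}
Let $\M=\Z_+^{n_1}\times\R_+^{n_2}$, let $A$, $G$ and $b$ be rational, and let $z^*$ be finite. Then some $F_\alpha$ is feasible for the subadditive dual and satisfies $F_\alpha(b)=z^*$.
\end{prop}

The main theorem of Angulo, Kocuk and Mor\'an \cite[Theorem~2]{AKM} reaches this conclusion for an arbitrary monoid, assuming finiteness of $F_\alpha$ and strong duality for a conic description of a certain convex hull.\footnote{All numbering and comparisons refer to the arXiv version of \cite{AKM}. We have not seen the text of the journal version.} Their proof, the only one we know of in this generality, has three parts. The first develops Lagrangian duality and an exact convexification theorem, which rests on a lemma about faces of convex hulls. The second develops the subadditive dual: independence of the generating set, weak duality and feasibility of $F_\alpha$. The third joins the two through an optimal conic multiplier.

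Our contributions are the following.
\begin{itemize}
\item A shorter proof: Theorem~\ref{thm:main} contains \cite[Theorem~2]{AKM} and is proved directly from the definitions. We keep the conic multiplier of \cite{AKM} and remove the intermediate theory.
\item A stronger statement: finiteness is required of just one generator function, and all sufficiently large $\alpha$ are optimal.
\item An explicit parameter: Proposition~\ref{prop:explicit} treats a class of rational MIPs with no convex hull at all, and it yields Proposition~\ref{prop:linear}.
\end{itemize}

Section~\ref{sec:main} contains the definitions and the complete proof of the main theorem. Section~\ref{sec:rational} specializes to rational data, and Section~\ref{sec:examples} gives the examples.

\section{Duality for mixed-integer programs over a monoid}\label{sec:main}

\subsection{Generator functions and the subadditive dual}

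Put $\M^\le(\omega)=\{u\in\M: Bu\le\omega\}$, and let
\[
\Omega^\le=\{Bu+s: u\in\M,\ s\in\R^m_+\}
\]
be the set of those $\omega$ for which $\M^\le(\omega)$ is nonempty. This set contains $0$ and is closed under addition.

\begin{dfn}[Generating set, subadditive dual]
A set $\I(\M)\subseteq\M$ generates $\M$ if every element of $\M$ is a finite, possibly empty, sum of elements of $\I(\M)$, with repetitions allowed. Given any such set, the subadditive dual of \eqref{eq:mip} is
\begin{equation}\label{eq:dual}
\begin{aligned}
\rho^*:=\sup\ \ & f(b)\\
\textup{s.t.}\ \ & f(Bh)\le q^Th && h\in\I(\M)\\
& f(\omega+\omega')\le f(\omega)+f(\omega') && \omega,\omega'\in\Omega^\le\\
& f(0)=0,\quad f:\Omega^\le\to\R .
\end{aligned}
\end{equation}
\end{dfn}

\begin{dfn}[Generator subadditive function \cite{Klabjan,AKM}]
For $\alpha\in\R^m$ and $\omega\in\Omega^\le$, set
\[
F_\alpha(\omega)=\alpha^T\omega-\sup\{(B^T\alpha-q)^Tu: u\in\M^\le(\omega)\}\ \in\ \R\cup\{-\infty\}.
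\]
The function $F_\alpha$ is called well-defined if it never takes the value $-\infty$.
\end{dfn}

In terms of the slack $s=\omega-Bu$, the definition reads
\begin{equation}\label{eq:slack}
F_\alpha(\omega)=\inf\{q^Tu+\alpha^Ts:\ Bu+s=\omega,\ u\in\M,\ s\ge0\}.
\end{equation}
Thus $F_\alpha$ is the value function of the MIP in which slack can be bought at prices $\alpha$. We work only with this form.

\subsection{Strong duality}

Recall that a cone $C$ is \emph{regular} when it is convex, closed and pointed and has nonempty interior. Its dual cone is $C_*=\{\gamma:\gamma^Tk\ge0\text{ for all }k\in C\}$.

\begin{thm}[Optimality of generator functions]\label{thm:main}
Suppose that \eqref{eq:mip} is feasible and that the following hold.
\begin{enumerate}
\item[(a)] $F_{\alpha^0}$ is well-defined for some $\alpha^0\in\R^m$.
\item[(b)] $\conv(\M^\le(b))=\{u: Pu+\Psi w-\pi\in C\text{ for some }w\}$, where $P$ and $\Psi$ are matrices, $\pi$ is a vector and $C$ is a regular cone.
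\item[(c)] The conic program
\begin{equation}\label{eq:cp}
v:=\inf\{q^Tu:\ Bu=b,\ Pu+\Psi w-\pi\in C\}
\end{equation}
has a strong conic dual. That is, there are $\beta\in\R^m$ and $\gamma\in C_*$ with
\begin{equation}\label{eq:cert}
B^T\beta+P^T\gamma=q,\qquad \Psi^T\gamma=0,\qquad \beta^Tb+\gamma^T\pi=v.
\end{equation}
\end{enumerate}
Then, for every $\alpha$ with $\alpha\ge\alpha^0$ and $\alpha\ge\beta$ componentwise, $F_\alpha$ is well-defined and optimal for \eqref{eq:dual}, and $F_\alpha(b)=\rho^*=z^*$.
\end{thm}

\begin{proof}
It suffices to show that $F_\alpha$ is feasible for \eqref{eq:dual} and that
\[
F_\alpha(b)\ \le\ \rho^*\ \le\ z^*\ \le\ v\ \le\ F_\alpha(b).
\]

\emph{(i) $F_\alpha$ is feasible, so $F_\alpha(b)\le\rho^*$.} Since $s\ge0$ in \eqref{eq:slack}, we have $F_\alpha\ge F_{\alpha^0}>-\infty$. Feasible pairs $(u,s)$ for $\omega$ and for $\omega'$ add up to a feasible pair for $\omega+\omega'$, and their costs add, so $F_\alpha$ is subadditive. Taking $s=0$ gives $F_\alpha(Bu)\le q^Tu$ for all $u\in\M$. In particular $F_\alpha(0)\le0$, and $F_\alpha(0)\le2F_\alpha(0)$ then forces $F_\alpha(0)=0$.

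\emph{(ii) $\rho^*\le z^*$.} Let $f$ be feasible for \eqref{eq:dual}, and let $u=\sum_i h_i$ with $h_i\in\I(\M)$ be feasible for \eqref{eq:mip}. Then $f(b)\le\sum_i f(Bh_i)\le q^Tu$.

\emph{(iii) $z^*\le v$.} Let $(u,w)$ be feasible for \eqref{eq:cp}. By (b), $u$ is an average, with positive weights, of points $u_i\in\M^\le(b)$. The slacks $b-Bu_i$ are nonnegative and average to $b-Bu=0$, so they all vanish. Hence $q^Tu_i\ge z^*$ for each $i$, and so $q^Tu\ge z^*$.

\emph{(iv) $v\le F_\alpha(b)$.} Let $(u,s)$ be feasible for \eqref{eq:slack} with $\omega=b$. Then $u\in\M^\le(b)$, so $Pu+\Psi w-\pi\in C$ for some $w$. Using $\alpha\ge\beta$, \eqref{eq:cert} and $\gamma\in C_*$, we get
\[
q^Tu+\alpha^Ts\ \ge\ q^Tu+\beta^Ts\ =\ \beta^T(Bu+s)+\gamma^T(Pu+\Psi w)\ \ge\ \beta^Tb+\gamma^T\pi\ =\ v.\qedhere
\]
\end{proof}

\subsection{Relation to the earlier proof}

Hypotheses (b) and (c) are those of \cite[Theorem~2]{AKM}, whose matrices $\Pi$ and $\Phi$ form our $P=[\Pi\ \ \Phi]$. That theorem assumes that $F_\alpha$ is well-defined without quantifying $\alpha$, and its proof applies the assumption to $\alpha=\beta$. Every reading of the assumption implies (a), so Theorem~\ref{thm:main} contains the result in full. It also shows that one may take $\alpha=t\one$ for any large $t$, where $\one$ is the all-ones vector.

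The individual steps have clear precedents. Steps (i) and (ii) are the classical arguments for value functions and subadditive duals (see, e.g., \cite{TW}), and they correspond to Propositions~5 and~4 of \cite{AKM}. Step (iv) is the multiplier computation of \cite{AKM}, whose polyhedral version goes back to \cite{Klabjan}. Step (iii) is the standard averaging observation behind their use of faces.

The savings come from the cycle and from \eqref{eq:slack}. In a cycle, each comparison is needed in one direction only. Step (iii) therefore replaces the convexification theorem \cite[Theorem~1]{AKM}, the face lemma \cite[Lemma~1]{AKM}, the general fact on faces quoted in its proof, and the check of their hypotheses. The Lagrangian bound \cite[(8)]{AKM} needs no separate derivation, and generating sets need not be compared as in \cite[Lemma~2]{AKM}. Formula \eqref{eq:slack} makes dual feasibility evident without calculation. It also exposes the monotonicity in $\alpha$ that gives the stronger statement.

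\section{Duality for mixed-integer programs with rational data}\label{sec:rational}

For $s\ge0$ we have $\one^Ts=\|s\|_1$, so adding $t\one$ to $\alpha$ adds an $\ell_1$ penalty in \eqref{eq:slack}. When nonzero slacks cannot be arbitrarily small, a finite penalty is exact. This idea is familiar from augmented Lagrangian duality \cite{BE,FAS,GAD}, and it also appears in the proof of \cite[Theorem~1.4]{DMM}. Here it makes (b) and (c) unnecessary for a large class of problems.

We state the result for integral data. This covers rational data, since multiplying the equations by a common denominator only rescales $\omega$ and $\alpha$.

\begin{prop}[Explicit optimal parameter]\label{prop:explicit}
Let $\M=\M_1\times\R_+^{n_2}$, where $\M_1\subseteq\Z^{n_1}$ is any monoid and $n_2\ge0$. Suppose that $A$, $G$ and $b$ are integral, that \eqref{eq:mip} is feasible and that $F_{\alpha^0}$ is well-defined. Let $\Delta\ge1$ be the largest absolute value of an $m\times m$ minor of $[G\ \ I]$, and put
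\[
g=z^*-F_{\alpha^0}(b),\qquad \alpha=\alpha^0+\Delta g\one .
\]
Then $F_\alpha$ is optimal for \eqref{eq:dual} and $F_\alpha(b)=z^*$.
\end{prop}

\begin{proof}
Taking $s=0$ in \eqref{eq:slack} shows that $g\ge0$, and $g$ is finite by hypothesis. Steps (i) and (ii) used only (a) and $\alpha\ge\alpha^0$, so it remains to prove $F_\alpha(b)\ge z^*$.

Fix $x\in\M_1$ for which the linear program
\[
\min\{c^Tx+d^Ty+\alpha^Ts:\ Gy+s=b-Ax,\ y\ge0,\ s\ge0\}
\]
is feasible. Its value is at least $F_\alpha(b)>-\infty$, so it has a basic optimal solution $(y,s)$. If $s=0$, the value is at least $z^*$. Otherwise Cramer's rule gives $\one^Ts\ge1/\Delta$, and the value is
\[
c^Tx+d^Ty+(\alpha^0)^Ts+\Delta g\,\one^Ts\ \ge\ F_{\alpha^0}(b)+g\ =\ z^*.
\]
Taking the infimum over $x$ completes the proof.
\end{proof}

To deduce Proposition~\ref{prop:linear}, let $\M_1=\Z_+^{n_1}$ and let $z^*$ be finite. Every integral $r\ge0$ with $Br=0$ satisfies $q^Tr\ge0$, because its positive integer multiples can be added to a feasible point. These vectors generate the rational cone $\{r\ge0:Br=0\}$, so Farkas' lemma gives $\alpha^0$ with $B^T\alpha^0\le q$. Then $F_{\alpha^0}(\omega)\ge(\alpha^0)^T\omega$ by \eqref{eq:slack}, and Proposition~\ref{prop:explicit} applies. Polyhedrality of the mixed-integer hull \cite{Meyer} is not used.

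\section{Illustrations of the hypotheses}\label{sec:examples}

\subsection{Two examples on finiteness}

Let $\M=\{0\}\cup\{x\in\Z^2_+:x_1\ge1\}$. In both examples below, $b=0$ and $\M^\le(b)=\{0\}$. With the description $x\ge0$, $-x\ge0$ of the hull, (b) holds, and (c) holds with any choice of $\beta$.

First take the constraint $x_1=0$ and the objective $-x_2$. The points $x=(1,k)$ with $k\to\infty$ show that $F_\alpha(1)=-\infty$ for all $\alpha$. Hence (a) cannot be dropped.

Next take the constraints $x_1=0$, $-x_2=0$ and the zero objective. Now $F_0\equiv0$, so (a) holds. However, the pairs $x=(1,k)$, $s=(0,k)$ show that $F_\beta(1,0)=-\infty$ whenever $\beta_2<0$. An optimal conic multiplier may therefore have to be raised, as in Theorem~\ref{thm:main}, before it gives a well-defined function.

\subsection{An example on dual attainment}

The following instance comes from \cite[Section~4.1]{AKM}:
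\[
\min\{x+y_1+y_2:\ 4x+y_1=5,\ \|y\|_2\le x,\ x\in\Z,\ y\in\R^2\}.
\]
Here $\M=\{(x,y)\in\Z\times\R^2:\|y\|_2\le x\}$. Since $4x+y_1\ge3x$ on $\M$, every set $\M^\le(\omega)$ is bounded and every $F_\alpha$ is well-defined. The set $\M^\le(5)$ consists of the origin and the disk $\{(1,y):\|y\|_2\le1\}$. Its hull is $\{(x,y):\|y\|_2\le x\le1\}$, so (b) holds, and $z^*=v=2$. Minimizing over the origin and the disk in \eqref{eq:slack} gives
\[
F_\alpha(5)=\min\Big\{5\alpha,\ 1+\alpha-\sqrt{(\alpha-1)^2+1}\Big\}.
\]
This is less than $2$ for every $\alpha$ and tends to $2$ as $\alpha\to\infty$. By steps (i) and (ii), $\rho^*=2$, and no generator function is optimal. The conic dual
\[
\sup\Big\{5\beta-\mu:\ 1-4\beta+\mu\ge\sqrt{(\beta-1)^2+1},\ \mu\ge0\Big\}
\]
has best value $F_\beta(5)$ for each fixed $\beta$, so it has no duality gap but is not attained. Thus (c) cannot be weakened to the absence of a gap.

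In particular, the parameter $\alpha=10445$ reported for this instance in \cite{AKM} is only approximately optimal, with $2-F_{10445}(5)\approx4.8\cdot10^{-5}$. This does not affect their theorem.

\begin{thebibliography}{99}

\bibitem{AKM}
G.~Angulo, B.~Kocuk, and D.~A. Mor\'an~R.
Generator subadditive functions for mixed-integer programs.
\emph{Optimization Letters}, 2025. doi:10.1007/s11590-025-02211-7. arXiv:2410.21467.

\bibitem{BE}
N.~L. Boland and A.~C. Eberhard.
On the augmented Lagrangian dual for integer programming.
\emph{Mathematical Programming}, 150(2):491--509, 2015.

\bibitem{CM}
K.~K.~H. Cheung and B.~Moazzez.
Certificates of optimality for mixed integer linear programming using generalized subadditive generator functions.
\emph{Advances in Operations Research}, 2016.

\bibitem{DMM}
S.~S. Dey, F.~Meunier, and D.~A. Mor\'an~R.
Geoffrion's theorem beyond finiteness and rationality.
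arXiv:2510.10966, 2025.

\bibitem{FAS}
M.~J. Feizollahi, S.~Ahmed, and A.~Sun.
Exact augmented Lagrangian duality for mixed integer linear programming.
\emph{Mathematical Programming}, 161:365--387, 2017.

\bibitem{GAD}
X.~Gu, S.~Ahmed, and S.~S. Dey.
Exact augmented Lagrangian duality for mixed integer quadratic programming.
arXiv:1907.00920, 2019.

\bibitem{Jeroslow}
R.~G. Jeroslow.
Cutting-plane theory: Algebraic methods.
\emph{Discrete Mathematics}, 23(2):121--150, 1978.

\bibitem{Johnson}
E.~L. Johnson.
On the group problem for mixed integer programming.
\emph{Mathematical Programming Study}, 2:137--179, 1974.

\bibitem{Klabjan}
D.~Klabjan.
Subadditive approaches in integer programming.
\emph{European Journal of Operational Research}, 183(2):525--545, 2007.

\bibitem{KM}
B.~Kocuk and D.~A. Mor\'an~R.
On subadditive duality for conic mixed-integer programs.
\emph{SIAM Journal on Optimization}, 29(3):2320--2336, 2019.

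\bibitem{Meyer}
R.~R. Meyer.
On the existence of optimal solutions to integer and mixed-integer programming problems.
\emph{Mathematical Programming}, 7(1):223--235, 1974.

\bibitem{MDV}
D.~A. Mor\'an~R., S.~S. Dey, and J.~P. Vielma.
A strong dual for conic mixed-integer programs.
\emph{SIAM Journal on Optimization}, 22(3):1136--1150, 2012.

\bibitem{TW}
J.~Tind and L.~A. Wolsey.
An elementary survey of general duality theory in mathematical programming.
\emph{Mathematical Programming}, 21(1):241--261, 1981.

\end{thebibliography}

\end{document}
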